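\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbf{R}}
\newcommand\Cx{\mathbf{C}}
\newcommand\E{\mathbf{E}}
\newcommand\eps{\varepsilon}
\newcommand\cG{\mathcal{G}}
\newcommand\cV{\mathcal{V}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\cD{\mathcal{D}}
\newcommand\cO{\mathcal{O}}
\newcommand\cY{\mathcal{Y}}
\newcommand\sL{\mathsf{L}}
\newcommand\sI{\mathsf{I}}
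\newcommand\sM{\mathsf{M}}
\newcommand\wt{\widetilde{w}}
\newcommand\wh{\widehat{w}}
\newcommand\tr{\operatorname{tr}}
\newcommand\vol{\operatorname{vol}}
\newcommand\cost{\operatorname{cost}}
\newcommand\op{\mathrm{op}}

\title{Connection-Oblivious Sampling for Group Synchronization:\\ Linearly Many Measurements Suffice for Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronization asks for one unitary matrix per node of a graph, in best agreement with relative measurements carried by the edges. Random spanning forests have been proposed as a way to make its cost less sensitive to the number of edges. We determine how many measurements have to be read. On every weighted graph with $n$ nodes, we select and reweight $\cO(n/\eps^2)$ edges on average, \emph{without looking at any measurement}, so that the least-squares solution on these edges is $(1+\eps)$-optimal in expectation on the whole graph. The measurements are arbitrary, provided that they do not depend on the sample. Neither the sampler nor the constant depends on the group or on its dimension, and the same sample serves for the semidefinite relaxation and for a family of robust losses. The bound is optimal in the worst case, even among adaptive algorithms, when the group has an element of order two and $\eps$ is at least a constant times $n^{-1/2}$. On connected unweighted graphs, a larger sample that is $(1+\eps)$-accurate with probability $9/10$ can be found by random walks, at the expected cost of $\cO(\eps^{-2}\log n)$ runs of Wilson's algorithm. In contrast, solving the \emph{spectral} relaxation within any fixed factor requires $\Omega(n^2)$ measurements on some graphs.
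\end{abstract}

\section*{Introduction}

In many estimation problems, the unknowns sit on the nodes of a graph and the data describe how neighboring unknowns differ. Phases, planar orientations, rotations of space and permutations are all recovered in this way. The data form a \emph{connection} on the graph, and the recovery problem is known as \emph{synchronization}~\cite{singer,bandeira}. A graph with $n$ nodes may carry of the order of $n^2$ measurements. Each one has to be acquired, for instance by registering two images, and is then read at every iteration of a standard solver.

Jaquard, Amblard, Barthelm\'e and Tremblay~\cite{jaquard} proposed to replace these passes over the edges by propagations along random multi-type spanning forests (MTSFs). They built unbiased estimators for Tikhonov smoothing, used them within an inverse power iteration, and observed that the resulting method for angular synchronization suffers much less from the density of the graph than Krylov methods do. Their forests are defined for $U(1)$-connections. They are sampled directly when all cycles are weakly inconsistent, and through importance sampling otherwise. The authors ask whether these restrictions can be removed, and how much precision can be traded for speed.

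We study the question that underlies this program: \emph{how much of the graph must be seen in order to synchronize it almost optimally, and does the choice of that part have to depend on the connection?}

\paragraph{Group synchronization}
Let $\Gamma$ be a closed subgroup of the unitary group $U(d)$. Each edge $e=(i,j)$ has a weight $w_e$ and a measurement $\psi_e\in\Gamma$. The goal is to minimize the incoherence
\begin{equation}
\cI_w(X)=\sum_{e=(i,j)} w_e\,\Vert X_j-\psi_eX_i\Vert^2,\qquad X\in\Gamma^n,
\label{eq:intro}
\end{equation}
where $\Vert\cdot\Vert$ is the Frobenius norm. For $\Gamma=U(1)$, this is the objective of angular synchronization. We assume no noise model, and we ask for a \emph{relative} error: the incoherence of the output should be within a factor $1+\eps$ of the minimum, however small that minimum is.

\paragraph{Two obstacles}
If the minimum is zero, the measurements on any spanning tree determine a solution. With noise, errors pile up along the branches, and propagation along one tree degrades quickly~\cite{jaquard}. The usual remedy is to keep a spectral sparsifier of the connection Laplacian~\cite{chung,fanuel,kyng}.

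This remedy fails here for two reasons. First, such a sparsifier cannot be chosen without the measurements. On a complete graph whose connection is trivial except on one edge, it must contain that very edge. Second, its size depends on $d$, and for large $d$ it may have to keep every edge (Remark~\ref{rem:nospectral}). We show that both obstacles disappear when one approximates the problem~\eqref{eq:intro} instead of the operator.

\subsection*{Our contributions}

Our main result can be summarized as follows (see Theorem~\ref{th:main} and Corollary~\ref{cor:use} for the formal statements).

\begin{thm}
\label{th:teaser}
Given only a weighted graph on $n$ nodes and $\eps\in(0,1)$, one can sample in expected polynomial time a reweighted subgraph with at most $Cn/\eps^2$ edges on average, where $C$ is an absolute constant, such that the following holds. For every $d$, every closed group $\Gamma\subseteq U(d)$ and every connection fixed independently of the sample, a minimizer of the incoherence on the subgraph has expected incoherence at most $(1+\eps)\min\cI_w$ on the whole graph.
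\end{thm}

The theorem is a reduction, and exact minimization remains NP-hard. Any approximation algorithm can be run on the subgraph instead, and its ratio is preserved in expectation up to a factor $1+\cO(\eps)$. The same is true of the semidefinite relaxation, of its low-rank versions, and of problems with anchors.

\paragraph{Robust losses and sparsifiers}
Because the bound does not depend on $d$, it applies to all representations of the group at once. As a result, the same sample works for least unsquared deviations, for the Cauchy and Geman--McClure losses, and for the weight of the violated edges (Theorem~\ref{th:robust}). When the connection is known, we also obtain subgraphs with $\cO(n/\eps^2)$ edges that preserve the incoherence of \emph{every} assignment within a factor $1\pm\eps$, again with no dependence on the group (Corollary~\ref{cor:sparsifier}).

\paragraph{Sampling by random walks}
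The sampler of Theorem~\ref{th:teaser} needs the whole graph. On connected unweighted graphs, we give a second sampler that only uses degrees and random neighbors. It succeeds with probability $9/10$, and costs on average as much as $\cO(\eps^{-2}\log n)$ runs of Wilson's algorithm (Theorem~\ref{th:wilson}). If the normalized Laplacian has a constant spectral gap, this is $\cO(\eps^{-2}n\log n)$ steps, whatever the density.

\paragraph{Lower bounds}
If $\Gamma$ has an element of order two and $C/\sqrt n\le\eps\le1/4$, then $\Omega(n/\eps^2)$ measurements are necessary on the complete graph, even if they are chosen adaptively (Theorem~\ref{th:lower}). Moreover, on some graphs the \emph{spectral} relaxation cannot be solved within a constant factor from $o(n^2)$ measurements (Proposition~\ref{prop:spectral}). In terms of measurements, that relaxation is harder than the non-convex problem it replaces.

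\subsection*{Related Work}

Spectral sparsifiers of graphs were obtained by sampling with effective resistances in~\cite{ss}, and with linear size in~\cite{bss}. For connection Laplacians we refer to~\cite{chung,kyng}, and to Fanuel and Bardenet~\cite{fanuel} for a construction from MTSFs. The general result of~\cite{silva} gives $\cO(nd/\eps^2)$ edges. Related sparsifiers exist for Boolean constraints on two variables~\cite{filtser}, for linear codes~\cite{kps} and for abelian Cayley graphs~\cite{basu}. All these constructions take the constraints as part of their input.

Choosing observations before seeing their values is the subject of active regression. For the additive group $\R$, synchronization is a least-squares problem. Volume sampling then applies~\cite{dw}, and Chen and Price~\cite{chenprice} showed that $\cO(n/\eps)$ observations suffice. Approximating a cost up to an unknown additive constant, as we do in Eq.~\eqref{eq:shift}, is a device from active $\ell_1$ and $\ell_p$ regression~\cite{chender,musco}. In those works the design matrix is known and only the right-hand side is hidden. In~\eqref{eq:intro}, the hidden data are the coefficients of the quadratic form.

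The case $\Gamma=\{\pm1\}$ has been studied as active learning of signed graphs. For arbitrary graphs and adversarial signs, the algorithm of~\cite{cesa} makes a number of mistakes within a factor of the optimum that grows like $\sqrt n$. On complete graphs, adaptive algorithms reach a factor $1+\eps$ with $n\,\mathrm{poly}(\log n,1/\eps)$ queries~\cite{ailon}. Random noise is treated in~\cite{mazumdar}. For this group a difference of two costs is a signed cut, so that the cut-counting arguments of~\cite{bk} are available at the price of a logarithm. We are not aware of an earlier relative-error bound of this type for $U(1)$ or $O(d)$ on general graphs, even with logarithmic losses.

Our proof adapts three existing ideas: the log-determinant regularizer of Christiano~\cite{christiano}, the decomposition into clusters of small resistance diameter of Alev, Anari, Lau and Oveis Gharan~\cite{alev}, and the randomized barrier method of Lee and Sun~\cite{leesun}. We thin the graph in rounds with geometrically varying errors, as in~\cite{reis}. The versions that we need are proved in full.

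\subsection*{Organisation of the Paper}
Section~\ref{sect:background} sets up the notation. Section~\ref{sect:main} states the main theorem, presents its ingredients and describes the sampler. Section~\ref{sect:robust} treats robust losses and sparsifiers, Section~\ref{sect:wilson} the sampler based on Wilson's algorithm, and Section~\ref{sect:lower} the lower bounds. The Supplementary Material, which follows the references, contains the proofs.

\section{Background}
\label{sect:background}

Throughout, $\cG=(\cV,\cE)$ is a graph without self-loops, with $n$ nodes and $m\geq1$ edges. Each edge has a fixed orientation $e=(i,j)$ and a weight $w_e>0$. When we change the weights, edges of weight zero are regarded as deleted. We write $\deg(i)$ for the \emph{number} of edges at $i$. For complex matrices, $\langle A,B\rangle=\mathrm{Re}\tr(A^*B)$, $\Vert\cdot\Vert$ is the associated Frobenius norm, and $\Vert\cdot\Vert_\op$ is the operator norm. Running times count exact operations on real numbers.

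\subsection{Energy and Effective Resistance}

Let $b_e=\delta_j-\delta_i$, and let $\sL_w=\sum_ew_eb_eb_e^\top$ be the combinatorial Laplacian. The energy of a scalar or matrix-valued function $N$ on $\cV$ is
\begin{equation}
\cD_w(N)=\sum_{e=(i,j)}w_e\Vert N_j-N_i\Vert^2 .
\end{equation}
The effective resistance $R_w(i,j)$ is the inverse of the least energy of a function $f:\cV\to[0,1]$ with $f(i)=0$ and $f(j)=1$. We use three standard facts about connected graphs~\cite{lyons}. The resistance is a metric. It satisfies $\Vert N_j-N_i\Vert^2\le R_w(i,j)\,\cD_w(N)$. Finally, if the row and column of a node $o$ are removed from $\sL_w$, the inverse of the remaining matrix has diagonal entries $R_w(i,o)$.

\subsection{Connections and Configurations}

A \emph{connection} of dimension $d$ assigns a matrix $\psi_e\in U(d)$ to each edge. A \emph{configuration} is a family $Y=(Y_i)_{i\in\cV}$ of matrices in $\Cx^{d\times r}$, for some $r\geq d$, such that $Y_iY_i^*=\sI$. We set
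\begin{equation}
\cost_e(Y)=\Vert Y_j-\psi_eY_i\Vert^2=2d-2\langle\psi_e,Y_jY_i^*\rangle,
\qquad
\cI_w(Y)=\sum_{e}w_e\cost_e(Y).
\label{eq:cost}
\end{equation}
The elements of $\Gamma^\cV$ are configurations with $r=d$. As $Y$ and $r$ vary, the Gram matrix $(Y_jY_i^*)_{j,i}$ describes the compact set of positive semidefinite matrices with identity diagonal blocks. Hence the extrema over all configurations that appear below are attained, and
\[
\cI_*=\min_Y\cI_w(Y)
\]
is the value of the semidefinite relaxation of~\eqref{eq:intro}.

\subsection{Comparing a Configuration with an Optimal One}

Reading a configuration in the frame of an optimal one separates its cost into an ordinary energy and a correction that is small on well-satisfied edges.

\begin{lem}
\label{lem:gauge}
Let $P$ be a configuration with $\cI_w(P)=\cI_*$. For $e=(i,j)$, let $A_e=2P_j^*(P_jP_i^*-\psi_e)P_i$. For any configuration $Y$, let $N_i=P_i^*Y_i$. Then $\Vert N_i\Vert_\op\le1$, $N_iN_i^*=P_i^*P_i$, and
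\begin{equation}
\cost_e(Y)=\Vert N_j-N_i\Vert^2+\langle A_e,N_jN_i^*\rangle,
\quad
\Vert A_e\Vert^2\le4\cost_e(P),
\quad
\cD_w(N)\le4\,\cI_w(Y).
\label{eq:gauge}
\end{equation}
\end{lem}

Consequently, for any other weights $w'$ and any choice of a node $o(e)$ for each edge,
\begin{equation}
\begin{split}
\cI_{w'}(Y)-\cI_w(Y)={}&\big(\cD_{w'}(N)-\cD_w(N)\big)\\
&+\sum_{e=(i,j)}(w'_e-w_e)\big\langle A_e,\,N_jN_i^*-N_{o(e)}N_{o(e)}^*\big\rangle+\zeta,
\end{split}
\label{eq:three}
\end{equation}
where $\zeta=\sum_e(w_e'-w_e)\langle A_e,P_{o(e)}^*P_{o(e)}\rangle$.

The first term of~\eqref{eq:three} is small when $\sL_{w'}$ approximates $\sL_w$, a condition in which the connection plays no part. The last term may be large, but it does not depend on $Y$, and its mean is zero when $\E w'=w$. The difficulty is to control the middle term uniformly in $Y$. Note that $P$ is only used in the analysis.

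\section{Connection-Oblivious Samples}
\label{sect:main}

\subsection{Main Result}

\begin{defn}
\label{def:sample}
Let $\eps\in(0,1)$. A random vector $\wt\in[0,\infty)^\cE$ is an \emph{$\eps$-sample} of $w$ if $\E\wt=w$ and if, for every $d$ and every connection of dimension $d$,
\begin{equation}
\E\max_Y\Big(\cI_{\wt}(Y)-(1+\eps)\,\cI_w(Y)\Big)\le0
\quad\text{and}\quad
\E\max_Y\Big((1-\eps)\,\cI_w(Y)-\cI_{\wt}(Y)\Big)\le0,
\label{eq:sample}
\end{equation}
where the maxima are over all configurations.
\end{defn}

One distribution has to serve all connections, and the maxima are inside the expectations. Evaluating $\cI_{\wt}$ only requires the measurements on the support of $\wt$.

\begin{thm}
\label{th:main}
There is an absolute constant $C$ such that, for every weighted graph and every $\eps\in(0,1)$, Alg.~\ref{alg:main} outputs an $\eps$-sample whose support has expected size at most $Cn/\eps^2$. Its expected running time is polynomial in $n$, $m$ and $1/\eps$.
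\end{thm}

\begin{cor}
\label{cor:use}
Let $\wt$ be an $\eps$-sample of $w$. Fix a connection and a non-empty set $\cY$ of configurations.
\begin{enumerate}[(a)]
\item If $\kappa\ge1$ and $\widehat Y\in\cY$ satisfies $\cI_{\wt}(\widehat Y)\le\kappa\inf_\cY\cI_{\wt}$, then
\[
\E\,\cI_w(\widehat Y)\le\frac{\kappa}{1-\eps}\,\inf_\cY\cI_w .
\]
\item For $\delta\in(0,1)$, with probability at least $1-\delta$ there is a number $\zeta$ such that
\begin{equation}
\big|\cI_{\wt}(Y)-\zeta-\cI_w(Y)\big|\le\frac\eps\delta\,\cI_w(Y)\quad\text{for all configurations }Y.
\label{eq:shift}
\end{equation}
\end{enumerate}
\end{cor}

Theorem~\ref{th:teaser} is part (a) with $\kappa=1$, $\cY=\Gamma^\cV$ and $\eps/2$ in place of $\eps$. A $(1+\cO(\eps))$-optimal solution can also be obtained with probability $1-\delta$ from $\cO(\log(1/\delta))$ independent samples, see Remark~\ref{rem:boost}. We now describe the three ingredients of Theorem~\ref{th:main}.

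\subsection{A Dimension-Free Martingale Inequality}

The first ingredient bounds the middle term of~\eqref{eq:three} on a region of small resistance radius.

Consider a connected graph on a node set $S$ with weights $c$, a node $o\in S$, and a set $B\subseteq S$ such that $R_c(i,o)\le\rho$ for all $i\in B$, where $\rho>0$. An \emph{array} is a family $A=(A_{ji})_{j,i\in B}$ of matrices in $\Cx^{a\times a}$, and $|A|_1=\sum_{j,i}\Vert A_{ji}\Vert$. For $t>0$, let
\begin{equation}
\Theta_t(A)=\sup_N\ \sum_{j,i\in B}\big\langle A_{ji},\,N_jN_i^*-N_oN_o^*\big\rangle-t\,\cD_c(N),
\label{eq:theta}
\end{equation}
where the supremum is over all $b$ and all $N:S\to\Cx^{a\times b}$ with $\Vert N_i\Vert_\op\le1$. A constant $N$ shows that $\Theta_t\geq0$.

\begin{prop}
\label{prop:martingale}
Consider a martingale of arrays that starts at $0$, has increments $\Delta_k$, and is almost surely eventually equal to some array $A$. Then
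\begin{equation}
\E\,\Theta_t(A)\le\frac{18\rho}{t}\sum_k\E\,|\Delta_k|_1^2 .
\label{eq:martingale}
\end{equation}
\end{prop}

The size of the graph and the dimensions $a$ and $b$ are absent from this bound. If the sum in~\eqref{eq:theta} were linear in $N$, it would follow from the orthogonality of martingale increments. The proposition says that the quadratic dependence only costs a constant factor.

\subsection{Pieces of Small Resistance Diameter}

The second ingredient places most edges in regions where Proposition~\ref{prop:martingale} is effective.

\begin{prop}
\label{prop:decomposition}
For any $\gamma\in(0,1)$, one can compute in polynomial time disjoint edge sets $F_\alpha$, with union $F$, and connected subgraphs $S_\alpha\supseteq F_\alpha$ of $\cG$, with weights $c_\alpha$, such that:
\begin{enumerate}[(i)]
\item $|\cE\setminus F|\le m/8+10^4\,n/\gamma^2$;
\item $\sum_\alpha c_\alpha(e)\le2w_e$ for every edge $e$;
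\item $w_e\,\rho_\alpha\le\gamma^2$ for all $e\in F_\alpha$, where $\rho_\alpha$ is the largest resistance between two nodes of $(S_\alpha,c_\alpha)$.
\end{enumerate}
\end{prop}

For equal weights, this is essentially the main theorem of~\cite{alev}. That theorem controls the total \emph{weight} of the discarded edges. We need to control their \emph{number}, when the weights span arbitrarily many scales. This is why the subgraphs are allowed to overlap: a heavy edge lends a geometrically decreasing part of its weight to each lighter scale.

\subsection{The Sampler}

The third ingredient is a sampling process that is both a martingale and, with certainty, a spectral approximation. It is a variant of the algorithm of Lee and Sun~\cite{leesun}, stopped at a fixed time so as to be unbiased.

Given $F\subseteq\cE$, let $\sL_F=\sum_{e\in F}w_eb_eb_e^\top$ and $v_e=\sqrt{w_e}\,(\sL_F^{+})^{1/2}b_e$, where $\sL_F^+$ is the pseudo-inverse. We work in the range of $\sL_F$, where $\sum_{e\in F}v_ev_e^\top=\sI$.

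\begin{algorithm}[ht]
\caption{Balanced sampling of $F$, with accuracy $\gamma$ and minimal rates $\mu_e>0$.}
\label{alg:balanced}
\begin{algorithmic}[1]
\State $\tau\leftarrow0$, and $s_e\leftarrow0$ for all $e\in F$
\While{$\tau<1$}
\State $\sM_\pm\leftarrow\gamma(1+2\tau)\,\sI\pm\sum_{e\in F}(s_e-\tau)v_ev_e^\top$
\State $\lambda_e\leftarrow\mu_e+\gamma^{-1}v_e^\top(\sM_+^{-1}+\sM_-^{-1})v_e$ for all $e\in F$
\State $h\leftarrow\min\big(1-\tau,\ 1/\sum_{e\in F}\lambda_e\big)$
\State Draw at most one edge, each $e$ having probability $h\lambda_e$
\State If $e$ was drawn, $s_e\leftarrow s_e+1/\lambda_e$
\State $\tau\leftarrow\tau+h$
\EndWhile
\State \textbf{Output} $(s_e)_{e\in F}$
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:balanced}
Let $\gamma\in(0,1/4]$. Alg.~\ref{alg:balanced} is well defined, and its expected number of iterations is at most $1+\sum_e\mu_e+2n/\gamma^2$. Each $s_e-\tau$ is a bounded martingale. The output satisfies $\E s_e=1$ and
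\begin{equation}
(1-3\gamma)\,\sL_F\preceq\sum_{e\in F}s_ew_eb_eb_e^\top\preceq(1+3\gamma)\,\sL_F .
\label{eq:spectral}
\end{equation}
\end{prop}

Alg.~\ref{alg:main} applies this process in rounds. Each round removes a constant fraction of the edges in expectation, until $\cO(n/\gamma^2)$ are left. The early rounds work on many edges and can afford a very small $\gamma$, so that the errors form a geometric series.

\begin{algorithm}[ht]
\caption{Connection-oblivious sampler (Theorem~\ref{th:main}).}
\label{alg:main}
\begin{algorithmic}[1]
\State $K\leftarrow\lceil\log_4m\rceil$
\For{$k=K,K-1,\dots,0$}
\State $\gamma\leftarrow\gamma_k=2^{-k/2}\,\eps/2400$
\State Compute $F$ for the current weights \Comment{Proposition~\ref{prop:decomposition}}
\State If $F\neq\emptyset$, run Alg.~\ref{alg:balanced} on $F$ with $\mu_e=1/8$
\State $w_e\leftarrow s_ew_e$ for all $e\in F$ \Comment{The other weights are unchanged}
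\EndFor
\State \textbf{Output} the current weights $\wt$
\end{algorithmic}
\end{algorithm}

\section{Robust Losses and Sparsifiers}
\label{sect:robust}

In the presence of outliers, one usually replaces the squared distance by a concave function of it~\cite{wangsinger}. We consider the losses
\begin{equation}
\ell(x)=a\,\mathbf{1}_{x>0}+b\,x+\int_0^\infty(1-e^{-sx})\,\nu(ds),
\label{eq:loss}
\end{equation}
where $a,b\geq0$ and $\nu$ is a positive measure with $\int\min(1,s)\,\nu(ds)<\infty$. This family contains $x^{p/2}$ for $0<p\le2$, the Cauchy loss $\log(1+x/\sigma^2)$, the Geman--McClure loss $x/(\sigma^2+x)$, and the zero-one loss. For $X\in U(d)^\cV$, let $\cI^\ell_w(X)=\sum_ew_e\,\ell(\cost_e(X))$.

\begin{thm}
\label{th:robust}
Let $\ell$ be of the form~\eqref{eq:loss}. Every $\eps$-sample satisfies the inequalities~\eqref{eq:sample} with $\cI^\ell$ in place of $\cI$ and suprema over $U(d)^\cV$. Corollary~\ref{cor:use} holds for $\cI^\ell$, with configurations restricted to $U(d)^\cV$.
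\end{thm}

The proof writes $\ell$ as a limit of mixtures of squared distances in representations of unbounded dimension. The absence of $d$ from Theorem~\ref{th:main} is therefore needed here even for angular synchronization.

No oblivious sampler with small support can remove the shift $\zeta$ from~\eqref{eq:shift}, as the example of a single corrupted edge shows. It can be removed once the connection is known.

\begin{cor}
\label{cor:sparsifier}
For every weighted graph, every connection and every $\eps\in(0,1)$, there are non-negative weights $w'$, supported on at most $Cn/\eps^2$ edges for an absolute constant $C$, such that
\[
(1-\eps)\,\cI_w(Y)\le\cI_{w'}(Y)\le(1+\eps)\,\cI_w(Y)\quad\text{for all configurations }Y.
\]
For each loss of the form~\eqref{eq:loss}, the same statement holds for $\cI^\ell$ on $U(d)^\cV$.
\end{cor}

For example, take the zero-one loss and a faithful representation of a finite group $\Gamma$. Any weighted system of equations $x_j=g_ex_i$ over $\Gamma$ can then be reduced to $\cO(n/\eps^2)$ reweighted equations, while preserving within $1\pm\eps$ the violated weight of every assignment.

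\begin{rem}
\label{rem:nospectral}
Corollary~\ref{cor:sparsifier} has no spectral counterpart. Let $\cG$ be connected, with every edge on a cycle. Take $d=m$, and let $\psi_e$ be diagonal, with entry $-1$ in position $e$ and $+1$ elsewhere. The connection Laplacian is positive definite, and it becomes singular as soon as any edge is deleted.
\end{rem}

\section{Sampling with Wilson's Algorithm}
\label{sect:wilson}

In this section, $\cG$ is simple, connected and unweighted ($w\equiv1$). We know its nodes and their degrees. Apart from that, we can only take \emph{steps}, that is, ask for a uniformly random neighbor of a node.

Fix a root $o$. Wilson's algorithm~\cite{wilson} builds a uniform spanning tree from loop-erased random walks that end on the part of the tree already connected to $o$. Its expected number of steps is
\begin{equation}
T_o=\sum_{i\neq o}\deg(i)\,R_w(i,o).
\label{eq:wilson_time}
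\end{equation}
This is the trace that bounds the cost of an MTSF in~\cite{jaquard}, with absorption at $o$ in place of killing at rate $q$. If $\lambda$ is the spectral gap of the normalized Laplacian, then $R_w(i,o)\le\lambda^{-1}(1/\deg(i)+1/\deg(o))$. A root of maximal degree thus gives $T_o\le2n/\lambda$.

Alg.~\ref{alg:wilson} uses the time that Wilson's algorithm spends at each node to decide how many edges to sample there.

\begin{algorithm}[ht]
\caption{Random-walk sampler (Theorem~\ref{th:wilson}).}
\label{alg:wilson}
\begin{algorithmic}[1]
\State $\gamma\leftarrow10^{-5}\eps$, \ $k\leftarrow\lceil8\ln(100n)\rceil$, \ $K\leftarrow\lceil3/\gamma^2\rceil$
\State Run Wilson's algorithm $k$ times, with root $o$
\State $n_i\leftarrow$ total number of steps taken from $i$, for all $i\in\cV$ \Comment{Erased loops included}
\State From each node $i$, draw $Kn_i$ new independent uniform incident edges
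\State $\lambda_e\leftarrow Kn_i/\deg(i)+Kn_j/\deg(j)$ for each drawn edge $e=(i,j)$
\State \textbf{Output} $\wh_e=(\text{number of draws of }e)/\lambda_e$ on the drawn edges, and $\wh_e=0$ elsewhere
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{th:wilson}
Let $\cG$ be simple, connected and unweighted, and let $\eps\in(0,1)$. Alg.~\ref{alg:wilson} takes $\cO(\eps^{-2}\,T_o\log n)$ steps in expectation, and $\E\wh=w$. For every fixed connection of any dimension, with probability at least $9/10$ there is a number $\zeta$ such that
\begin{equation}
\big|\cI_{\wh}(Y)-\zeta-\cI_w(Y)\big|\le\eps\,\cI_w(Y)\quad\text{for all configurations }Y.
\label{eq:wilson}
\end{equation}
If Alg.~\ref{alg:main} is then applied to $\wh$, its output has $\cO(n/\eps^2)$ edges in expectation, and satisfies~\eqref{eq:wilson} with $441\eps$ in place of $\eps$, with probability at least $4/5$.
\end{thm}

When~\eqref{eq:wilson} holds, a minimizer of $\cI_{\wh}$ over any set of configurations is optimal for $\cI_w$ over that set, up to a factor $(1+\eps)/(1-\eps)$. The walks never evaluate a holonomy, so no condition on the inconsistency of the cycles arises.

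\section{Lower Bounds}
\label{sect:lower}

We now consider randomized algorithms that know the graph and read measurements one at a time, possibly adaptively. An algorithm \emph{reads at most $Q$ measurements} if its expected number of reads is at most $Q$ on every connection.

\subsection{Optimality of the Sample Size}

\begin{thm}
\label{th:lower}
There is an absolute constant $C$ with the following property. Let $\Gamma\subseteq U(d)$ be a closed group with an element of order two, let $\cG$ be the unweighted complete graph, and let $C/\sqrt n\le\eps\le1/4$. Suppose that an algorithm reads at most $Q$ measurements and, for every $\Gamma$-valued connection, outputs a configuration $\widehat Y$ with $\E\,\cI_w(\widehat Y)\le(1+\eps)\min_{\Gamma^\cV}\cI_w$. Then $Q\geq n/(256\,\eps^2)$.
\end{thm}

This covers $U(d)$ and $O(d)$ for $d\ge1$, as well as $SO(d)$ and the permutation matrices for $d\geq2$. At the lower end of the range of $\eps$, the bound is already a constant fraction of all the edges.

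\subsection{The Spectral Relaxation}

For $d=1$, the connection Laplacian $\sL_\psi$ is the Hermitian matrix with $f^*\sL_\psi f=\sum_ew_e|f_j-\psi_ef_i|^2$. The spectral relaxation, which is the one solved in~\cite{singer,jaquard} up to normalization, minimizes this form under the single constraint $\Vert f\Vert=1$. Its value is the smallest eigenvalue $\lambda_1(\sL_\psi)$.

\begin{prop}
\label{prop:spectral}
Let $n$ be even, let $\cG$ consist of two cliques of size $n/2$ joined by one edge, with unit weights, and let $1\le\kappa\le n/16$. Suppose that an algorithm reads at most $Q$ measurements and, for every $\{\pm1\}$-valued connection, outputs with probability at least $3/4$ a unit vector $f$ such that $f^*\sL_\psi f\le\kappa\,\lambda_1(\sL_\psi)$. Then $Q\geq n^2/(100\kappa)$.
\end{prop}

The reason is that an eigenvector may concentrate on the least noisy part of the graph, and finding that part amounts to detecting rare corrupted edges. A configuration has the same norm at every node and faces no such choice.

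\section{Conclusion and Perspectives}

Near-optimal synchronization requires $\Theta(n/\eps^2)$ measurements in the worst case, in the range covered by Theorem~\ref{th:lower}. These measurements can be chosen from the graph alone, once for all groups and for all the losses of Section~\ref{sect:robust}. This gives a rigorous form to the insensitivity to density observed in~\cite{jaquard}, by a route that avoids both the spectral relaxation and connection-dependent forests. Our results do not concern Tikhonov smoothing. We have not optimized the constants, which are large, and we report no experiments.

Three questions seem natural. i)~Does the union of $\cO(\eps^{-2}\log n)$ uniform spanning trees, reweighted by the inverse edge marginals, satisfy~\eqref{eq:wilson} on every graph? ii)~Can an $\eps$-sample of linear size be computed in nearly linear time? iii)~The instances of Theorem~\ref{th:lower} are very noisy. Under which assumptions does the rate $n/\eps$ of linear regression~\cite{chenprice} hold for compact groups?

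\newpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Material}}\end{center}

\section{Proof of Lemma~\ref{lem:gauge}}

The matrices $P_i$ and $Y_i$ have operator norm one, so $\Vert N_i\Vert_\op\le1$. From $Y_iY_i^*=P_iP_i^*=\sI$ we get $N_iN_i^*=P_i^*P_i$, $\Vert N_i\Vert^2=d$ and $Y_i=P_iN_i$. In particular,
\[
\Vert N_j-N_i\Vert^2=2d-2\langle P_jP_i^*,Y_jY_i^*\rangle .
\]
Subtracting this from~\eqref{eq:cost} and using $Y_jY_i^*=P_jN_jN_i^*P_i^*$ gives
\[
\cost_e(Y)-\Vert N_j-N_i\Vert^2=2\langle P_jP_i^*-\psi_e,\,Y_jY_i^*\rangle=\langle A_e,N_jN_i^*\rangle .
\]
Since $P_jP_i^*-\psi_e=(P_j-\psi_eP_i)P_i^*$, we have $\Vert A_e\Vert^2\le4\cost_e(P)$. Finally,
\[
N_j-N_i=P_j^*(Y_j-\psi_eY_i)+(P_j-\psi_eP_i)^*\psi_eY_i,
\]
so that $\Vert N_j-N_i\Vert^2\le2\cost_e(Y)+2\cost_e(P)$. We sum over the edges and use $\cI_w(P)\le\cI_w(Y)$. \qed

\section{Proof of Proposition~\ref{prop:martingale}}

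Write $V=\sum_k\E|\Delta_k|_1^2$, which we may assume finite. Since $\Theta_t\geq0$, Fatou's lemma reduces the claim to martingales with a fixed number of steps.

Given $N$, let $W_i=N_i-N_o$, $T_i=W_iN_o^*$ and $Z_{ji}=W_jW_i^*$. Then
\[
N_jN_i^*-N_oN_o^*=T_j+T_i^*+Z_{ji}.
\]
We bound separately the contributions of $T$ and of $Z$, and give each of them half of the penalty $t\,\cD_c(N)$.

\paragraph{Linear part}
We have $T_o=0$ and $\cD_c(T)\le\cD_c(N)$. The functions $T:S\to\Cx^{a\times a}$ that vanish at $o$ form a real Hilbert space for the norm $\cD_c(T)^{1/2}$. On this space, consider the linear form
\[
\varphi_A(T)=\sum_{j,i\in B}\langle A_{ji},T_j+T_i^*\rangle .
\]
As $\Vert T_i\Vert^2\le\rho\,\cD_c(T)$ for $i\in B$, its dual norm satisfies $\Vert\varphi_A\Vert_*\le2\sqrt\rho\,|A|_1$. The map $A\mapsto\varphi_A$ is linear, and martingale increments are orthogonal in a Hilbert space. Hence $\E\Vert\varphi_A\Vert_*^2\le4\rho V$, and
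\begin{equation}
\E\sup_T\Big(\varphi_A(T)-\frac t2\cD_c(T)\Big)=\frac{\E\Vert\varphi_A\Vert_*^2}{2t}\le\frac{2\rho V}{t}.
\label{eq:linear}
\end{equation}

\paragraph{Quadratic part}
We use a log-determinant regularizer as in~\cite{christiano}, centered here at the Green function of the graph. The passage from strong concavity to a martingale bound is classical, see~\cite{rakhlin}.

Let $\sL$ be the Laplacian of $c$ with the row and column of $o$ removed, tensored with $\sI_a$. We view $Z$ as a block matrix indexed by $S\setminus\{o\}$, and regard blocks with an index equal to $o$ as zero. Then $\cD_c(N)=\tr(\sL Z)$. Since $\Vert W_i\Vert_\op\le2$, the matrix $Z$ belongs to the compact convex set
\[
\mathcal{Z}=\{Z\succeq0\ :\ Z_{ii}\preceq4\,\sI\text{ for all }i\}.
\]
Let $\mathsf{G}=(4/\rho)\,\sL^{-1}$, so that $\mathsf{G}_{ii}\preceq4\,\sI$ for $i\in B$. Write $\langle A,Z\rangle=\sum_{j,i\in B}\langle A_{ji},Z_{ji}\rangle$, and define
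\[
\Psi(Z)=\frac{2t}{\rho}\log\frac{\det(\mathsf{G}+Z)}{\det\mathsf{G}}-\frac t2\tr(\sL Z),
\qquad
\Phi(A)=\max_{Z\in\mathcal{Z}}\ \langle A,Z\rangle+\Psi(Z).
\]
The logarithm lies between $0$ and $\tr(\mathsf{G}^{-1}Z)=(\rho/4)\tr(\sL Z)$. Therefore $-\frac t2\tr(\sL Z)\le\Psi(Z)\le0=\Psi(0)$. This gives
\begin{equation}
\Phi(0)=0\qquad\text{and}\qquad\langle A,Z\rangle-\frac t2\tr(\sL Z)\le\Phi(A)\quad\text{for all }Z\in\mathcal{Z}.
\label{eq:potential}
\end{equation}

Next, $\Psi$ is strongly concave on $\mathcal{Z}$ for the seminorm $|H|_\infty=\max_{j,i\in B}\Vert H_{ji}\Vert$. Indeed, let $Z\in\mathcal Z$, let $H$ be Hermitian, and set $\sM=\mathsf{G}+Z$ and $\overline H=\sM^{-1/2}H\sM^{-1/2}$. The second derivative of $\Psi$ at $Z$ in the direction $H$ is $-(2t/\rho)\Vert\overline H\Vert^2$. If $E_i$ denotes the inclusion of the $i$-th block, then
\[
H_{ji}=(\sM^{1/2}E_j)^*\,\overline H\,(\sM^{1/2}E_i),
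\qquad
\Vert\sM^{1/2}E_i\Vert_\op^2=\Vert\sM_{ii}\Vert_\op\le8\quad\text{for }i\in B\setminus\{o\}.
\]
Thus $|H|_\infty\le8\Vert\overline H\Vert$, and the second derivative is at most $-\sigma|H|_\infty^2$ with $\sigma=t/(32\rho)$.

Let $Z_A$ be the maximizer in the definition of $\Phi(A)$, which is unique because $\Psi$ is strictly concave. First-order optimality and strong concavity give, for all $Z\in\mathcal{Z}$,
\[
\langle A,Z\rangle+\Psi(Z)\le\Phi(A)-\frac\sigma2|Z-Z_A|_\infty^2 .
\]
For any array $\Delta$, we add the inequality $\langle\Delta,Z\rangle\le\langle\Delta,Z_A\rangle+|\Delta|_1|Z-Z_A|_\infty$ and maximize over $Z$:
\[
\Phi(A+\Delta)\le\Phi(A)+\langle\Delta,Z_A\rangle+\frac{|\Delta|_1^2}{2\sigma}.
\]
Along the martingale, the term $\langle\Delta,Z_A\rangle$ has conditional mean zero. Summing over the steps, the final value satisfies $\E\,\Phi(A)\le V/(2\sigma)=16\rho V/t$. Together with~\eqref{eq:linear} and~\eqref{eq:potential}, this proves~\eqref{eq:martingale}. \qed

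\begin{rem}
\label{rem:centering}
In our applications, an increment has the form $\Delta=J-\E J$, conditionally on the past. Then $|\Delta|_1\le|J|_1+\E|J|_1$, and so $\E|\Delta|_1^2\le4\,\E|J|_1^2$.
\end{rem}

\section{Proof of Proposition~\ref{prop:decomposition}}

We follow the strategy of~\cite{alev}, which cuts along level sets of electrical potentials and charges each cut to its smaller side. Set
\[
\delta=\frac1{80},\qquad D=\frac{24}{\delta^2\gamma^2},\qquad \vol(S)=\sum_{i\in S}\big(\deg(i)+D\big),\qquad\phi(s)=\delta D^{1/3}s^{2/3},
\]
where the degrees are always those of the input graph.

\begin{lem}
\label{lem:cut}
Let $S\subseteq\cV$ and let $\cE'\subseteq\cE$ be a set of edges inside $S$. Suppose that $f:S\to[0,1]$ takes both values $0$ and $1$, and that $\sum_{(i,j)\in\cE'}(f(j)-f(i))^2<4/\gamma^2$. Then, for some $x\in[0,1)$, the set $S_x=\{i\in S:f(i)\le x\}$ is joined to $S\setminus S_x$ by at most $\phi(s_x)$ edges of $\cE'$, where $s_x=\min(\vol(S_x),\vol(S\setminus S_x))$.
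\end{lem}

\begin{proof}
Name the endpoints of each edge of $\cE'$ so that $f(i)\le f(j)$. Let $a_i=\vol\{f\le f(i)\}$ and $a'_j=\vol\{f\geq f(j)\}$. The edge $(i,j)$ is cut exactly when $f(i)\le x<f(j)$, and in that case $s_x\geq\min(a_i,a'_j)$.

Suppose that the conclusion fails for every $x$. Integrating the ratio of the number of cut edges to $\phi(s_x)$, and applying the Cauchy--Schwarz inequality, we get
\[
1\le\sum_{(i,j)\in\cE'}\int_{f(i)}^{f(j)}\frac{dx}{\phi(s_x)}
\le\Big(\sum_{(i,j)\in\cE'}(f(j)-f(i))^2\Big)^{1/2}\Big(\sum_{(i,j)\in\cE'}\big(\phi(a_i)^{-2}+\phi(a'_j)^{-2}\big)\Big)^{1/2}.
\]
List the nodes of $S$ by increasing value of $f$. Then $a_i$ is at least $D$ plus the sum of the degrees of $i$ and of its predecessors. Since $\phi$ is increasing,
\[
\sum_{(i,j)\in\cE'}\phi(a_i)^{-2}\le\sum_{i\in S}\deg(i)\,\phi(a_i)^{-2}\le\int_D^\infty\frac{ds}{\phi(s)^2}=\frac3{\delta^2D}.
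\]
The same bound holds for the $a'_j$. We obtain $1<(4/\gamma^2)\cdot6/(\delta^2D)=1$, a contradiction.
\end{proof}

\paragraph{Construction}
The \emph{level} of an edge is the integer $l(e)$ such that $4^{l(e)}\le w_e<4^{l(e)+1}$. We maintain a partition of $\cV$ into blocks and a set of \emph{live} edges, each of which lies inside a block. Initially there is one block, and all edges are live.

We go through the occupied levels $l$ in increasing order. At stage $l$, all live edges have level at least $l$, and we give them the weights
\[
c^{l}(e)=2^{\,l+l(e)}\geq4^l .
\]
Suppose that some block $S$ has two nodes at resistance greater than $\gamma^24^{-l-1}$, possibly infinite, for these weights. By the definition of the resistance, some function $f$ satisfies the hypothesis of Lemma~\ref{lem:cut}, with $\cE'$ the set of live edges of $S$. We split $S$ into the two non-empty blocks $S_x$ and $S\setminus S_x$, and we \emph{discard} the live edges between them. We repeat this until no such block remains.

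Then, for each block $S$ that contains a live edge of level $l$, we create a piece $\alpha=(l,S)$. The subgraph $S_\alpha$ consists of the live edges of $S$ with the weights $c^l$, and $F_\alpha$ is the set of those of level $l$. The edges of $F_\alpha$ stop being live, and we move on to the next stage. There are at most $n-1$ splits over all stages, so the construction takes polynomial time.

\paragraph{Properties}
Each $S_\alpha$ is connected, with $\rho_\alpha\le\gamma^24^{-l-1}$. As $w_e<4^{l+1}$ on $F_\alpha$, this gives (iii). An edge $e$ belongs to at most one piece at each stage $l\le l(e)$, and $\sum_{l\le l(e)}2^{\,l+l(e)}=2\cdot4^{l(e)}$. This gives (ii).

The set $\cE\setminus F$ consists of the discarded edges. A split whose smaller side has volume $s$ discards at most $\phi(s)$ edges. We charge the amount $\vol(\{i\})\,\delta\,(D/s)^{1/3}$ to each node $i$ of that side, and these amounts add up to $\phi(s)$. Each time a given node is charged again, the value of $s$ has been at least halved, and it never falls below $D$. Hence the total charge of $i$ is at most $\vol(\{i\})\,\delta/(1-2^{-1/3})\le5\delta\vol(\{i\})$. Finally,
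\[
|\cE\setminus F|\le5\delta\,(2m+Dn)=\frac m8+\frac{9600\,n}{\gamma^2},
\]
which gives (i). \qed

\section{Proof of Proposition~\ref{prop:balanced}}

We prove by induction that $\sM_+$ and $\sM_-$ are positive definite. They both start at $\gamma\sI$. Consider one iteration, condition on the past, and let $\Omega=\tr\sM_+^{-1}+\tr\sM_-^{-1}$. Since $\sum_ev_ev_e^\top=\sI$,
\begin{equation}
\sum_e\lambda_e=\sum_e\mu_e+\frac\Omega\gamma,\qquad\text{so that}\qquad h\le\frac\gamma\Omega .
\label{eq:rates}
\end{equation}
Let $\sM$ be either of the two matrices. Let $X=\lambda_e^{-1}\sM^{-1/2}v_ev_e^\top\sM^{-1/2}$ if $e$ is drawn, and $X=0$ if no edge is drawn. The choice of $\lambda_e$ ensures that $0\preceq X\preceq\gamma\sI$. The mean of $X$ is $Q=h\sM^{-1}$, and $0\preceq Q\preceq\gamma\sI$. The next value of $\sM$ is
\[
\sM'=\sM^{1/2}(\sI+\Xi)\sM^{1/2},\qquad\Xi=2\gamma Q\pm(X-Q).
\]
We have $\Vert\Xi\Vert_\op\le2\gamma^2+\gamma<1/2$, so $\sM'$ is positive definite. This completes the induction.

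Moreover, $\E\,\Xi=2\gamma Q$ and
\[
\E\,\Xi^2=(4\gamma^2-1)Q^2+\E X^2\preceq\gamma Q .
\]
The inequality $(1+x)^{-1}\le1-x+2x^2$, valid for $x\geq-1/2$, now gives $\E(\sI+\Xi)^{-1}\preceq\sI$. Hence $\E\,\sM'^{-1}\preceq\sM^{-1}$, and $\Omega$ is a supermartingale.

Index the iterations by $k\geq0$. As $h_k$ is determined before the $k$-th draw, the process $(1-\tau_k)\Omega_k+\sum_{k'<k}h_{k'}\Omega_{k'}$ is also a supermartingale. Therefore
\[
\E\sum_kh_k\Omega_k\le\Omega_0\le\frac{2n}\gamma .
\]
Every iteration except possibly the last one has $h\sum_e\lambda_e=1$. By~\eqref{eq:rates} and $\sum_kh_k\le1$, the expected number of iterations is at most $1+\sum_e\mu_e+2n/\gamma^2$. In particular, the algorithm stops almost surely.

The positivity of $\sM_\pm$ at $\tau=1$ gives~\eqref{eq:spectral}. At each iteration, the conditional mean of the increment of $s_e$ is $h$, so $s_e-\tau$ is a martingale. It is bounded, because $\sM_-\succ0$ forces $s_e\Vert v_e\Vert^2\le1+3\gamma$. Hence $\E s_e=1$ at the end. \qed

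\section{Proof of Theorem~\ref{th:main}}

\begin{lem}[One round]
\label{lem:round}
Let $\gamma<1/300$, let $F$ be given by Proposition~\ref{prop:decomposition}, and run Alg.~\ref{alg:balanced} on $F$ with any rates $\mu_e\geq1/8$. Let $w'_e=s_ew_e$ on $F$, and $w'_e=w_e$ elsewhere. Then $w'$ is a $300\gamma$-sample of $w$.
\end{lem}

\begin{proof}
Proposition~\ref{prop:balanced} gives $\E w'=w$. Fix a connection, and take $P$, $A_e$ and $N$ as in Lemma~\ref{lem:gauge}. Choose a node $o_\alpha$ in each $S_\alpha$, and apply~\eqref{eq:three} with $o(e)=o_\alpha$ for $e\in F_\alpha$. Only the edges of $F$ contribute, and $\E\zeta=0$. By~\eqref{eq:spectral} and~\eqref{eq:gauge},
\begin{equation}
|\cD_{w'}(N)-\cD_w(N)|\le3\gamma\,\cD_w(N)\le12\gamma\,\cI_w(Y).
\label{eq:first}
\end{equation}

For each $\alpha$, let $A^\alpha$ be the array whose entry $(j,i)$ is the sum of $(s_e-\tau)w_eA_e$ over the edges $e=(i,j)$ of $F_\alpha$. It evolves as a martingale during Alg.~\ref{alg:balanced}. An increment has the form $J-\E J$. Here $|J|_1=w_e\Vert A_e\Vert/\lambda_e$ if an edge $e\in F_\alpha$ is drawn, and $J=0$ otherwise. By Remark~\ref{rem:centering}, the bound $\lambda_e\geq1/8$ and~\eqref{eq:gauge},
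\[
\E\big(|\Delta_k|_1^2\ \big|\ \text{past}\big)\le4h_k\sum_{e\in F_\alpha}\frac{w_e^2\Vert A_e\Vert^2}{\lambda_e}\le128\,h_k\sum_{e\in F_\alpha}w_e^2\cost_e(P).
\]
We apply Proposition~\ref{prop:martingale} to $A^\alpha$ and to $-A^\alpha$, on the graph $(S_\alpha,c_\alpha)$, with $B$ the set of all its nodes, $\rho=\rho_\alpha$ and $t=16\gamma$. Let $\Theta^\pm=\sum_\alpha\Theta_t(\pm A^\alpha)$, evaluated at the final arrays. Since $\sum_kh_k=1$ and $w_e\rho_\alpha\le\gamma^2$ on $F_\alpha$,
\begin{equation}
\E\,\Theta^\pm\le\frac{18\cdot128\,\gamma^2}{16\gamma}\sum_{e\in F}w_e\cost_e(P)\le144\gamma\,\cI_* .
\label{eq:second}
\end{equation}
By the definition of $\Theta_t$, the middle term of~\eqref{eq:three}, multiplied by $\pm1$, is at most
\[
\Theta^\pm+16\gamma\sum_\alpha\cD_{c_\alpha}(N)\le\Theta^\pm+32\gamma\,\cD_w(N)\le\Theta^\pm+128\gamma\,\cI_w(Y).
\]
We combine this with~\eqref{eq:first} and use $\cI_w(Y)\geq\cI_*$. For every $Y$,
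\[
\pm\big(\cI_{w'}(Y)-\cI_w(Y)\big)-300\gamma\,\cI_w(Y)\le\Theta^\pm\pm\zeta-160\gamma\,\cI_* .
\]
The right-hand side does not depend on $Y$, and its expectation is non-positive by~\eqref{eq:second}.
\end{proof}

\paragraph{Composition of the rounds}
Let $w'$ and $w''$ be the weights before and after some round of accuracy $\eps'=300\gamma$. Suppose that $\E\max_Y(\cI_{w'}-\kappa\,\cI_w)\le0$ for some constant $\kappa$. We write
\[
\cI_{w''}-(1+\eps')\kappa\,\cI_w=\big(\cI_{w''}-(1+\eps')\cI_{w'}\big)+(1+\eps')\big(\cI_{w'}-\kappa\,\cI_w\big).
\]
We take the maximum of each term, and apply Lemma~\ref{lem:round} conditionally on $w'$. This shows that the same property holds for $w''$ with the constant $(1+\eps')\kappa$. The lower inequality propagates in the same way, with the factor $1-\eps'$.

In Alg.~\ref{alg:main}, $\sum_k300\gamma_k\le1200\gamma_0=\eps/2$. Hence $\prod_k(1+300\gamma_k)\le e^{\eps/2}\le1+\eps$ and $\prod_k(1-300\gamma_k)\geq1-\eps$. Every round is unbiased, so $\wt$ is an $\eps$-sample.

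\paragraph{Size and running time}
Suppose that round $k$ starts with $m'$ edges. It keeps the edges outside $F$, and at most one edge per iteration of Alg.~\ref{alg:balanced}. By Propositions~\ref{prop:decomposition} and~\ref{prop:balanced}, it ends on average with at most
\[
\frac{m'}8+\frac{10^4n}{\gamma_k^2}+1+\frac{m'}8+\frac{2n}{\gamma_k^2}\le\frac{m'}4+\frac{C_1\,2^k\,n}{\gamma_0^2}
\]
edges, where $C_1=10^4+3$. Round $k$ is followed by $k$ other rounds. The expected final size is therefore at most
\[
4^{-K-1}m+\sum_{k=0}^K4^{-k}\,\frac{C_12^kn}{\gamma_0^2}\le1+\frac{2C_1n}{\gamma_0^2}=\cO\Big(\frac n{\eps^2}\Big).
\]
Finally, $2^K\le2\sqrt m$. Each of the $K+1$ rounds thus has $\cO(m+n\sqrt m/\eps^2)$ iterations in expectation, and each iteration takes polynomial time. \qed

\section{Proof of Corollary~\ref{cor:use}}

Let $a$ and $b$ be the first and second maxima in~\eqref{eq:sample}.

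For (a), take any $Y\in\cY$. We have $(1-\eps)\cI_w(\widehat Y)\le b+\cI_{\wt}(\widehat Y)\le b+\kappa\,\cI_{\wt}(Y)$. We take expectations, use $\E b\le0$ and $\E\wt=w$, and then take the infimum over $Y$.

For (b), let $\zeta=(a-b)/2$. The definitions of $a$ and $b$ give, for all $Y$,
\[
|\cI_{\wt}(Y)-\zeta-\cI_w(Y)|\le\eps\,\cI_w(Y)+\frac{a+b}2 .
\]
Evaluating both maxima at a minimizer of $\cI_w$ shows that $Z=(a+b)/2+\eps\,\cI_*$ is non-negative. Moreover $\E Z\le\eps\,\cI_*$. By Markov's inequality, $Z\le\eps\,\cI_*/\delta$ with probability at least $1-\delta$. On that event, $(a+b)/2\le(\eps/\delta-\eps)\,\cI_w(Y)$ for all $Y$, which proves~\eqref{eq:shift}. \qed

\begin{rem}[Higher confidence]
\label{rem:boost}
Let $\eta=10\eps\le1/2$ and let $\cY$ be compact. Draw an odd number $k$ of independent $\eps$-samples, and let $Y^1,\dots,Y^k$ be minimizers over $\cY$ of the sampled objectives. By Corollary~\ref{cor:use}(b) and Hoeffding's inequality, with probability $1-e^{-\Omega(k)}$ more than half of the samples satisfy~\eqref{eq:shift} with error $\eta$. Assume that this is the case.

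Let $M(Y,Y')$ be the median over the samples of $\cI_{\wt}(Y)-\cI_{\wt}(Y')$. It differs from $\cI_w(Y)-\cI_w(Y')$ by at most $\eta(\cI_w(Y)+\cI_w(Y'))$. Let $\beta=\min_l\cI_w(Y^l)$, which is at most $\frac{1+\eta}{1-\eta}\min_\cY\cI_w$. Select the candidate $Y^l$ that minimizes the score $\max_{l'}M(Y^l,Y^{l'})$. The best candidate has score at most $2\eta\beta$, and any candidate $Y$ has score at least $(1-\eta)\cI_w(Y)-(1+\eta)\beta$. Hence the selected one has incoherence at most $\frac{1+3\eta}{1-\eta}\beta=(1+\cO(\eps))\min_\cY\cI_w$.
\end{rem}

\section{Proofs of Theorem~\ref{th:robust} and Corollary~\ref{cor:sparsifier}}

\paragraph{Robust losses}
Fix a connection of dimension $d$. For $k\geq1$, let $\pi_k(Q)=(Q\oplus\overline Q)^{\otimes k}$. This is a unitary representation of $U(d)$ of dimension $(2d)^k$, with character $(2\,\mathrm{Re}\tr Q)^k$.

Let $X\in U(d)^\cV$ and $e=(i,j)$. With $Q=X_j^*\psi_eX_i$, we have $x:=\cost_e(X)=2d-2\,\mathrm{Re}\tr Q$, and so
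\[
\Vert\pi_k(X_j)-\pi_k(\psi_e)\pi_k(X_i)\Vert^2=2(2d)^k\,\ell_k(x),\qquad\text{where }\ell_k(x)=1-\Big(1-\frac x{2d}\Big)^k .
\]
We apply~\eqref{eq:sample} to the connection $\pi_k(\psi)$ and restrict the maxima to the configurations $\pi_k(X)$. This proves the two inequalities for the loss $\ell_k$. Note that $0\le\ell_k\le2$ on the range $[0,4d]$ of $x$.

Next, $x=2d\,\ell_1(x)$, and
\[
1-e^{-sx}=\sum_{k\geq1}e^{-2ds}\,\frac{(2ds)^k}{k!}\,\ell_k(x).
\]
If $a=0$ in~\eqref{eq:loss}, it follows that $\ell=\sum_{k\ge1}\beta_k\ell_k$ on $[0,4d]$, with $\beta_k\geq0$ and
\[
\sum_k\beta_k=2db+\int(1-e^{-2ds})\,\nu(ds)<\infty .
\]
The supremum of a sum is at most the sum of the suprema, so the inequalities pass to $\ell$. Sum and expectation can be exchanged, because the supremum for $\ell_k$ is bounded in absolute value by $2\sum_e(\wt_e+2w_e)$.

If $a>0$, we replace $a\mathbf 1_{x>0}$ by $a(1-e^{-sx})$ and let $s\to\infty$. The losses converge pointwise and are uniformly bounded on $[0,4d]$. The supremum for the limit is at most the lower limit of the suprema, and Fatou's lemma gives the two inequalities.

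The proof of Corollary~\ref{cor:use} uses only these inequalities, the identity $\E\wt=w$, and the existence of a minimizer. A minimizer exists because $\cI^\ell_w$ is lower semicontinuous on the compact set $U(d)^\cV$. \qed

\paragraph{Sparsifiers}
We treat both cases together, and write $\cI$ for the objective under consideration. Let $P$ minimize $\cI_w$ for the initial weights, and let $x_e$ be the loss of $P$ on the edge $e$. We run Alg.~\ref{alg:main} with one change. In a round with current weights $w'$, we use the rates
\[
\mu_e=\frac18+\frac{w'_ex_e}{\gamma^2\,\cI_{w'}(P)},
\]
where the second term is omitted if $\cI_{w'}(P)=0$. Lemma~\ref{lem:round} allows these rates, so the output $\wt$ is still an $\eps$-sample. The sum of the rates increases by at most $1/\gamma^2$, so the expected size is still $\cO(n/\eps^2)$.

During the round, $\sum_{e\in F}(s_e-\tau)w'_ex_e$ is a martingale. Its $k$-th increment has conditional variance at most $h_k\sum_e(w'_ex_e)^2/\mu_e\le h_k\gamma^2\,\cI_{w'}(P)^2$. Over all the rounds, this gives
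\[
\E\,\cI_{\wt}(P)^2\le\prod_k(1+\gamma_k^2)\ \cI_w(P)^2\le\Big(1+\frac{\eps^2}{100}\Big)\cI_w(P)^2 .
\]
By Chebyshev's inequality, $|\cI_{\wt}(P)-\cI_w(P)|\le\eps\,\cI_w(P)$ with probability at least $99/100$. The bound~\eqref{eq:shift} holds with error $4\eps$ with probability at least $3/4$. The size is at most four times its mean with probability at least $3/4$.

Some outcome has all three properties. For this outcome, taking $Y=P$ in~\eqref{eq:shift} gives $|\zeta|\le5\eps\,\cI_w(P)$. Hence $|\cI_{\wt}(Y)-\cI_w(Y)|\le9\eps\,\cI_w(Y)$ for all $Y$. It remains to replace $\eps$ by $\eps/9$. \qed

\section{Proof of Theorem~\ref{th:wilson}}

Write $R_i=R_w(i,o)$. Line 2 of Alg.~\ref{alg:wilson} takes $kT_o$ steps in expectation, and line 4 takes $K$ times as many. This gives the bound on the cost.

Define $\lambda_e$ for all edges by the formula of line 5. It is positive, since $n_i\geq1$ for $i\neq o$. Given the $n_i$, it is the expected number of draws of $e$. Hence $\E\wh_e=1$.

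\paragraph{The visit counts}
By the cycle-popping description of Wilson's algorithm~\cite{wilson}, the law of the number of steps taken from a node $i\neq o$ does not depend on the order in which the walks are started. If the first walk starts at $i$, this number is the number of visits to $i$ before hitting $o$. It is therefore geometric on $\{1,2,\dots\}$, with mean $1/p=\deg(i)R_i$~\cite{lyons}.

Each value of this variable has probability at most $p$, so it is at least $1/(2p)$ with probability at least $1/2$. By Hoeffding's inequality, this happens in at least $k/4$ of the runs, except with probability $e^{-k/8}\le1/(100n)$. Thus, with probability at least $99/100$,
\begin{equation}
\lambda_e\geq\frac{Kk}8\,(R_i+R_j)\quad\text{for all }e=(i,j).
\label{eq:intensity}
\end{equation}
From now on we condition on counts $n_i$ that satisfy~\eqref{eq:intensity}. The draws of line 4 are independent. We fix a connection and use~\eqref{eq:three} with $w'=\wh$ and $o(e)=o$.

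\paragraph{The first term}
We use the following consequence of the matrix Chernoff bound~\cite[Theorem~1.1]{tropp}. Consider independent positive semidefinite matrices of size at most $n$, with operator norms at most $\beta$ and with means that add up to $\sI$. For $\gamma\in(0,1)$, their sum is within $\gamma$ of $\sI$ in operator norm, except with probability $2n\,e^{-\gamma^2/(3\beta)}$.

To a draw of $e$ we associate the matrix $\lambda_e^{-1}(\sL_w^+)^{1/2}b_eb_e^\top(\sL_w^+)^{1/2}$, acting on the range of $\sL_w$. Its norm is $R_w(i,j)/\lambda_e$, which is at most $\beta=8/(Kk)$ by~\eqref{eq:intensity} and the triangle inequality. As $\gamma^2/(3\beta)\geq k/8$, with probability at least $98/100$ we have
\[
|\cD_{\wh}(N)-\cD_w(N)|\le\gamma\,\cD_w(N)\quad\text{for all }N.
\]

\paragraph{The middle term}
For an integer $l$, let $F_l$ be the set of edges with $2^{l-1}<\max(R_i,R_j)\le2^l$. Since $1/n\le R_i\le n$ for $i\neq o$, at most $2\log_2n+2\le k$ of these sets are non-empty.

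Let $A^l$ be the array with entries $(\wh_e-1)A_e$ for $e\in F_l$. It is a sum of independent centered terms, one for each draw. By Remark~\ref{rem:centering} and Eqs.~\eqref{eq:gauge} and~\eqref{eq:intensity}, these terms satisfy
\[
\sum\E|\Delta|_1^2\le4\sum_{e\in F_l}\frac{\Vert A_e\Vert^2}{\lambda_e}\le\frac{256}{Kk\,2^l}\sum_{e\in F_l}\cost_e(P).
\]
We apply Proposition~\ref{prop:martingale} to $\pm A^l$ on the whole graph, with $B=\{i:R_i\le2^l\}$, $\rho=2^l$ and $t=\gamma/k$. Let $\Theta$ be the sum of $\Theta_t(A^l)+\Theta_t(-A^l)$ over the non-empty classes. Then
\[
\E\,\Theta\le2\cdot\frac{18k}\gamma\cdot\frac{256}{Kk}\,\cI_*\le3072\,\gamma\,\cI_* .
\]
Since $\Theta\geq0$, we have $\Theta\le61440\,\gamma\,\cI_*$ with probability at least $95/100$. The absolute value of the middle term of~\eqref{eq:three} is at most $\Theta+\gamma\,\cD_w(N)$.

Altogether, with probability at least $92/100$, for all $Y$,
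\[
|\cI_{\wh}(Y)-\zeta-\cI_w(Y)|\le2\gamma\,\cD_w(N)+\Theta\le(8+61440)\,\gamma\,\cI_w(Y)\le\eps\,\cI_w(Y).
\]

\paragraph{Reduction to linear size}
By Markov's inequality, $\cI_{\wh}(P)\le20\,\cI_*$ with probability at least $95/100$. If this and~\eqref{eq:wilson} both hold, then $\zeta\le20\,\cI_*$, and so $\cI_{\wh}(Y)\le22\,\cI_w(Y)$ for all $Y$.

Let $\wt$ be the output of Alg.~\ref{alg:main} on $\wh$. By Corollary~\ref{cor:use}(b) with $\delta=1/20$, there is with probability at least $95/100$ a number $\zeta'$ such that $|\cI_{\wt}-\zeta'-\cI_{\wh}|\le20\eps\,\cI_{\wh}$. The three events hold together with probability at least $4/5$, and they imply $|\cI_{\wt}-\zeta-\zeta'-\cI_w|\le441\eps\,\cI_w$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{th:lower}}

We use a planted instance and a standard change of measure, as in the lower bounds for noisy clustering queries~\cite{mazumdar}.

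Let $J\in\Gamma$ have order two, and let $\Pi=(\sI-J)/2$. This is an orthogonal projection of some rank $p\geq1$. Let $\beta=2\eps\le1/2$. Draw $x$ uniformly in $\{\pm1\}^\cV$, and draw independent signs $\xi_e$ with mean $\beta$. For $e=(i,j)$, set
\[
\sigma_e=x_ix_j\xi_e,\qquad\psi_e=\sI-\Pi+\sigma_e\Pi\in\{\sI,J\}.
\]
The assignment $X_i=\sI-\Pi+x_i\Pi$ has $\cost_e(X)=2p(1-\xi_e)$. The guarantee of the algorithm thus implies
\begin{equation}
\E\,\cI_w(\widehat Y)\le2pm\,(1+\eps)(1-2\eps)<2pm\,(1-\eps).
\label{eq:upper}
\end{equation}

Let $y_{ij}=\langle\Pi\widehat Y_i,\Pi\widehat Y_j\rangle/p$. The matrix $y$ is positive semidefinite with unit diagonal, and
\[
\cost_e(\widehat Y)\geq\Vert\Pi\widehat Y_j-\sigma_e\Pi\widehat Y_i\Vert^2=2p\,(1-\sigma_ey_{ij}).
\]
Let $W$ be the symmetric matrix with zero diagonal and entries $W_{ij}=\sigma_e-\beta x_ix_j$. Then
\begin{equation}
\sum_{e=(i,j)}\sigma_ey_{ij}=\beta\sum_{e=(i,j)}x_ix_jy_{ij}+\frac12\tr(Wy)\le\beta\sum_{e=(i,j)}x_ix_jy_{ij}+\frac n2\Vert W\Vert_\op .
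\label{eq:split}
\end{equation}
Given $x$, the entries of $W$ above the diagonal are independent, centered and bounded by $2$. Hence $\E\Vert W\Vert_\op\le C'\sqrt n$ for an absolute constant $C'$~\cite[Section~4.4]{vershynin}. If $\eps\geq4C'/\sqrt n$, the last term of~\eqref{eq:split} has mean at most $\beta m/4$.

We may assume that no edge is read twice. Let $\mathbf{P}_x$ be the law, given $x$, of the internal randomness of the algorithm together with the answers it receives. Let $Q_i$ be the number of reads at the node $i$, and let $x^i$ be $x$ with its $i$-th sign flipped.

The conditional law of an answer differs under $x$ and $x^i$ only for edges at $i$. For such an edge, the Kullback--Leibler divergence is $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. By the chain rule and Pinsker's inequality, the total variation distance between $\mathbf{P}_x$ and $\mathbf{P}_{x^i}$ is at most $\beta\sqrt{2\,\E(Q_i\mid x)}$. Pairing $x$ with $x^i$, and using $|y_{ij}|\le1$ and Jensen's inequality, we get
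\[
\E(x_ix_jy_{ij})\le\beta\sqrt{2\,\E Q_i}\qquad\text{for all }j\neq i .
\]
Since $\sum_i\E Q_i\le2Q$, the average of this bound over ordered pairs is at most $2\beta\sqrt{Q/n}$.

Suppose that $Q\le n/(256\eps^2)=n/(64\beta^2)$. The average is then at most $1/4$, and the mean of~\eqref{eq:split} is at most $\beta m/2=\eps m$. It follows that $\E\,\cI_w(\widehat Y)\geq2pm(1-\eps)$, which contradicts~\eqref{eq:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:spectral}}

Let $n'=n/2\geq8$ and $k=\lceil3\kappa/2\rceil+1$, so that $k\le4\kappa\le n'/2$. Choose one of the two cliques uniformly, and call it $S$. Choose a uniform matching with $k$ edges in $S$. Set $\psi_e=-1$ on this matching and $\psi_e=1$ elsewhere. The normalized indicator of the other clique shows that $\lambda_1(\sL_\psi)\le1/n'$.

Let $f$ be any vector, let $\{i,j\}$ be an edge of the matching, and let $z\in S\setminus\{i,j\}$. Since $2f_z=(f_i+f_j)+(f_z-f_i)+(f_z-f_j)$,
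\[
\tfrac43|f_z|^2\le|f_i+f_j|^2+|f_z-f_i|^2+|f_z-f_j|^2 .
\]
We sum over all such triples. On the left, each $z\in S$ occurs at least $k-1$ times. On the right, each matching edge occurs $n'-2$ times, and every other edge occurs at most twice. Hence
\[
f^*\sL_\psi f\geq\frac{4(k-1)}{3(n'-2)}\sum_{z\in S}|f_z|^2\geq\frac{2\kappa}{n'-2}\sum_{z\in S}|f_z|^2 .
\]
A unit vector with at least half of its squared norm on $S$ therefore has $f^*\sL_\psi f>\kappa/n'\geq\kappa\,\lambda_1(\sL_\psi)$, and is not a valid output.

Run the algorithm on the trivial connection, independently of the choices above. We may assume that it always outputs a unit vector. With probability at least $1/2$, this vector has at least half of its squared norm on $S$. Each clique edge belongs to the matching with probability $k/(n'(n'-1))$, so this run reads a matching edge with probability at most $Qk/(n'(n'-1))$. If it reads none, the run on $\psi$ with the same internal randomness gives the same output.

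The failure probability on $\psi$ is thus at least $1/2-Qk/(n'(n'-1))$. As it is at most $1/4$,
\[
Q\geq\frac{n'(n'-1)}{4k}\geq\frac{n'(n'-1)}{16\kappa}\geq\frac{n^2}{100\,\kappa}.
\]
This proves the proposition. \qed

\end{document}
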